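# An Explicit and Optimal Transductive Bound for the Multi-class Majority Vote Classifier

Claude

*Autonomous unpublished manuscript*

## Introduction

Labels are often the expensive part of a data set, whereas unlabelled observations come almost for free. Self-learning exploits this by treating the confident predictions of a classifier as labels. To do so safely, one has to know how many of these pseudo-labels are wrong, and between which classes the mistakes occur.

For a binary majority vote, Amini, Laviolette and Usunier [2] answered this question using a bound on the Gibbs risk and the votes on the unlabelled set. Feofanov [8, Theorem 2.2.3] extended their result to every entry of the multi-class confusion matrix. As [8] points out, the extension cannot be evaluated: its terms depend on the hidden labels, and it takes a bound on the conditional Gibbs risk as given. The later versions [9, 10] still depend on the hidden labels or on their probabilities. In applications these are replaced by the votes, and the guarantee is lost.

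In this paper we remove both obstacles and determine the best bound of this kind. Our bound (Theorem 2.2.2) is computed by convex programming from three observed quantities: the Gibbs confusion counts on the labelled set, the votes on the unlabelled set, and the divergence between posterior and prior. It holds for all posteriors, thresholds and class pairs at once. Our main contribution is its converse (Theorem 2.3.5). For **every** value of the three quantities, **every** valid bound based on them is at least as large as ours, up to explicit additive corrections to the divergence and to $\ln(1/\delta)$. No multiplicative constant is lost, and no assumption is made on the margins.

Chapter 1 recalls the framework and earlier results. Chapter 2 proves the bound, its optimality and a characterisation of its tightness. Chapter 3 applies it to self-learning and works out examples.

# Chapter 1. Transductive Bounds for the Majority Vote

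## 1.1 Multi-class Transductive Framework

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. We fix a sample $\mathrm X_{\mathcal N}$ of $n=l+u$ observations, $l,u\ge1$, each with a label $y_x$. A subset $\mathrm X_{\mathcal L}$ of size $l$ is drawn uniformly and its labels are revealed. The rest is the unlabelled set $\mathrm X_{\mathcal U}$. Class $i$ has $l_i$ labelled and $u_i$ unlabelled observations.

The hypothesis space $\mathcal H$ and the prior $P$ are fixed before the split. The posterior $Q$ is arbitrary. The *vote vector* $\mathbf m_x$ has coordinates $m_Q(x,c)=\mathbb E_{h\sim Q}\mathbb 1_{h(x)=c}$. The majority vote $B_Q(x)$ is the class with the largest vote, ties going to the smallest index.

**Definition 1.1.1.** *For $\boldsymbol\theta\in[0,1]^K$, let $A_j=\{x\in\mathrm X_{\mathcal U}:B_Q(x)=j,\ m_Q(x,j)\ge\theta_j\}$. The joint Bayes conditional risk, the joint error rate and the conditional Gibbs risk are*

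$$R_{\mathcal U\wedge\boldsymbol\theta}(B_Q,i,j)=\frac1{u_i}\sum_{x\in A_j}\mathbb 1_{y_x=i},\qquad \mathtt E_{\mathcal U\wedge\boldsymbol\theta}(B_Q)=\frac1u\sum_j\sum_{x\in A_j}\mathbb 1_{y_x\ne j},$$

$$R_{\mathcal U}(G_Q,i,j)=\frac1{u_i}\sum_{x\in\mathrm X_{\mathcal U}}\mathbb 1_{y_x=i}\,m_Q(x,j).$$

*A conditional risk is $0$ if its class is empty.*

## 1.2 An Implicit Bound in the Multi-class Case

Write $\mu_i$ for the average over the unlabelled observations of class $i$, $m=m_Q(x,j)$, and $\lfloor t\rfloor_+=\max(t,0)$. Put

$$I_{i,j}(s,t)=\mu_i\{\mathbb 1_{s\le m<t}\},\qquad M_{i,j}(t)=\mu_i\{m\mathbb 1_{m<t}\},\qquad \varepsilon_{i,j}=\mu_i\{m\mathbb 1_{B_Q(x)\neq j}\}.$$

**Theorem 1.2.1** (Theorem 2.2.3 in [8]). *Suppose that $R_{\mathcal U}(G_Q,i,j)\le R^\delta_{i,j}$ with probability at least $1-\delta$. With the same probability,*

$$R_{\mathcal U\wedge\boldsymbol\theta}(B_Q,i,j)\le\inf_{\gamma\in[\theta_j,1],\ \gamma>0}\Big\{I_{i,j}(\theta_j,\gamma)+\frac1\gamma\big\lfloor R^\delta_{i,j}-\varepsilon_{i,j}-M_{i,j}(\gamma)+M_{i,j}(\theta_j)\big\rfloor_+\Big\}.\tag{1.1}$$

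The version in [10] has the same form, with $\mathbb 1_{y_x=i}$ replaced by the unknown probability of class $i$ given $x$. In both versions the average $\mu_i$ is unavailable to the learner.

## 1.3 Related Bounds

Transductive PAC-Bayesian bounds on the Gibbs error rate are given in [7, 5]. In the inductive setting, [15] controls the norm of the Gibbs confusion matrix, and [16, 1] control a whole distribution of outcomes in relative entropy. Our Lemma 2.2.1 combines the hypergeometric argument of [5] with the counting argument of [16].

Maximising a risk over all labellings that meet given constraints is the idea behind [2, 8]. It is developed for binary ensembles in [3, 4] and for multi-class weak supervision in [14]. These programs are optimal *for the constraints supplied to them*. This leaves open whether a better statistical argument could extract more from the same data, which is the question settled in Section 2.3. The random covering used there is classical in source coding [6], and a related construction shows the tightness of the Occam bound [11]. The new difficulty is to attain the exact divergence while all unlabelled votes are prescribed.

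Margin bounds [12] and second-order bounds [13] use further statistics of the labelled set. They are not comparable with ours in general.

# Chapter 2. An Explicit Transductive Bound and Its Optimality

## 2.1 Problem Statement

We look for a bound that uses only $KL(Q\|P)$, the unlabelled vote vectors, and the *labelled Gibbs table*

$$T^{\mathcal L}_{i,c}=\sum_{x\in\mathrm X_{\mathcal L}}\mathbb 1_{y_x=i}\,m_Q(x,c).$$

The row sums of this table form the vector $\mathbf l=(l_i)_i$.

**Definition 2.1.1.** *A soft labelling $z$ assigns a probability vector $(z_{x,i})_{i\in\mathcal Y}$ to each $x\in\mathrm X_{\mathcal U}$. It is hard if all its entries are $0$ or $1$. We set*

$$T(z)_{i,c}=\sum_x z_{x,i}\,m_Q(x,c),\qquad u_i(z)=\sum_xz_{x,i},\qquad \mathbf u(z)=(u_i(z))_i,$$

$$R_{i,j}(z)=\frac1{u_i(z)}\sum_{x\in A_j}z_{x,i},\qquad \mathtt E(z)=\frac1u\sum_j\sum_{x\in A_j}(1-z_{x,j}),$$

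*with $R_{i,j}(z)=0$ if $u_i(z)=0$.*

The true labelling is denoted by $z^*$. Thus $R_{i,j}(z^*)$ and $\mathtt E(z^*)$ are the risks to be bounded.

**Definition 2.1.2.** *Let $f(t)=t\ln t$, $f(0)=0$, and $\psi(s,t)=f(s+t)-f(s)-f(t)$. For non-negative arrays $a,b$ of the same shape, with totals $|a|$ and $|b|$, put*

$$D(a,b)=\psi(|a|,|b|)-\sum_c\psi(a_c,b_c).$$

Expanding the logarithms gives

$$D(a,b)=|a|\,KL\Big(\frac a{|a|}\Big\|p\Big)+|b|\,KL\Big(\frac b{|b|}\Big\|p\Big)\ge0,\qquad p=\frac{a+b}{|a|+|b|},\tag{2.1}$$

where a term with zero total is omitted. Throughout, $\lambda=\ln(en)$.

**Lemma 2.1.3.** *The function $D$ has the following properties.*

1. *It is convex in $(a,b)$ when the two totals are fixed.*
2. *If $a,b$ are matrices with rows $a_r,b_r$ and vectors of row sums $\bar a,\bar b$, then $D(a,b)=D(\bar a,\bar b)+\sum_rD(a_r,b_r)$.*
3. *If $|a|=l$ and $|b|=u$, then $D(a,b)\ge\frac{lu}{2n}\|a/l-b/u\|_1^2$.*
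4. *If the arrays have $d$ entries, $|a'|=|a|$ and $|a|+|b|\le n$, then $|D(a',b)-D(a,b)|\le2\lambda\|a'-a\|_1+d$. The same holds in the second argument.*

*Here $\|\cdot\|_1$ is the sum of the absolute values of the entries.*

*Proof.* The function $\psi(s,t)$ is $s+t$ times the binary entropy of $s/(s+t)$. It is therefore concave and positively homogeneous, which gives 1. Part 2 is a telescoping sum. Part 3 is Pinsker's inequality applied to both terms of (2.1).

For 4, write $f(t)=f(\max(t,1))+f(\min(t,1))$. On $[0,n]$ the first term is $\lambda$-Lipschitz and the second lies in $[-1/e,0]$. Hence $\psi(a_c,b_c)$ changes by at most $2\lambda|a_c'-a_c|+2/e$. □

We also use the standard estimates [6, Theorem 11.1.3 and Lemma 17.5.1]. For integers $s,t\ge0$,

$$\frac{e^{\psi(s,t)}}{s+t+1}\le\binom{s+t}s\le e^{\psi(s,t)},\qquad\text{and}\qquad\binom nl\ge\frac{e^{\psi(l,u)}}{\sqrt{8l}}.\tag{2.2}$$

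**Definition 2.1.4.** *For $\kappa\ge0$ and $\delta\in(0,1)$, let*

$$\xi=\ln\Big[\frac{\sqrt{8l}}\delta\binom{l+K^2-1}{l}\Big]\le K^2\ln\Big(e+\frac{el}{K^2}\Big)+\ln\frac{\sqrt{8l}}\delta .$$

*The set of admissible labellings is*

$$\mathcal Z(\kappa,\delta)=\big\{z:\ D(T^{\mathcal L},T(z))\le\kappa+\xi,\quad D(\mathbf l,\mathbf u(z))\le\xi\big\}.$$

This set is convex and involves no hidden label. All $K^2$ entries of the table share the single budget $\kappa$.

## 2.2 A Transductive Bound without Hidden Labels

We first show that the true labelling is admissible. The theorem and its closed forms follow.

**Lemma 2.2.1.** *With probability at least $1-\delta$, we have $z^*\in\mathcal Z(\kappa,\delta)$ for all $Q$ and all $\kappa\ge KL(Q\|P)$.*

*Proof.* For $h\in\mathcal H$, let $a^h$ and $b^h$ be the $K\times K$ tables that count the pairs $(y_x,h(x))$ on $\mathrm X_{\mathcal L}$ and on $\mathrm X_{\mathcal U}$. Their sum $N^h$ does not depend on the split. By (2.2), every possible value $a$ satisfies

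$$\mathbb P(a^h=a)=\binom nl^{-1}\prod_{i,c}\binom{N^h_{i,c}}{a_{i,c}}\le\sqrt{8l}\;e^{-D(a,N^h-a)}.$$

There are at most $\binom{l+K^2-1}l$ such values, so $\mathbb E\,e^{D(a^h,b^h)}\le\delta e^\xi$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_{h\sim P}\,e^{D(a^h,b^h)}\le e^\xi.\tag{2.3}$$

Assume (2.3). We have $T^{\mathcal L}=\mathbb E_{h\sim Q}a^h$ and $T(z^*)=\mathbb E_{h\sim Q}b^h$. Convexity and the change of measure inequality $\mathbb E_Q g\le KL(Q\|P)+\ln\mathbb E_Pe^g$ give

$$D(T^{\mathcal L},T(z^*))\le\mathbb E_{h\sim Q}D(a^h,b^h)\le\kappa+\xi.$$

Finally, $D(\mathbf l,\mathbf u(z^*))\le D(a^h,b^h)$ for every $h$ by Lemma 2.1.3(2). So (2.3) implies the second constraint too. □

**Theorem 2.2.2.** *With probability at least $1-\delta$, simultaneously for all $Q$, all $\kappa\ge KL(Q\|P)$, all $\boldsymbol\theta\in[0,1]^K$ and all $(i,j)$,*

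$$R_{\mathcal U\wedge\boldsymbol\theta}(B_Q,i,j)\le U_{i,j}:=\sup_{z\in\mathcal Z(\kappa,\delta)}R_{i,j}(z),\qquad \mathtt E_{\mathcal U\wedge\boldsymbol\theta}(B_Q)\le U_{\mathtt E}:=\sup_{z\in\mathcal Z(\kappa,\delta)}\mathtt E(z),\tag{2.4}$$

*where an empty supremum is $0$.*

*Proof.* The event of Lemma 2.2.1 does not depend on $\boldsymbol\theta$, $i$ or $j$. On it, $z^*$ is one of the competitors. □

Computing $U_{\mathtt E}$ is a convex program. One finds $U_{i,j}$ by bisection: for $r\ge0$, we have $U_{i,j}>r$ exactly when the linear function $\sum_xz_{x,i}(\mathbb 1_{x\in A_j}-r)$ is positive somewhere on $\mathcal Z(\kappa,\delta)$. As in [8], the entrywise bounds also bound the spectral norm of the confusion matrix.

For a cost $w:\mathrm X_{\mathcal U}\times\mathcal Y\to\mathbb R$, put $w(z)=\frac1u\sum_{x,c}z_{x,c}w(x,c)$, and let $U_w$ be its supremum over $\mathcal Z(\kappa,\delta)$. Let $\mu$ be the average over $\mathrm X_{\mathcal U}$. For a $K\times K$ matrix $\Lambda$, let $\operatorname{osc}\Lambda$ be its largest entry minus its smallest. Finally, put

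$$\tau=\sqrt{\frac{2n(\kappa+\xi)}{lu}}.$$

**Corollary 2.2.3.** *On the event of Lemma 2.2.1, for every $w$ and every $\Lambda$,*

$$w(z^*)\le U_w\le\mu\Big\{\max_c\big[w(x,c)+(\Lambda\mathbf m_x)_c\big]\Big\}-\frac{\langle\Lambda,T^{\mathcal L}\rangle}l+\frac\tau2\operatorname{osc}\Lambda.\tag{2.5}$$

*Moreover, let $v(x)$ be the largest vote at $x$, let $d(x)$ be its lead over the second largest, and let $A=\bigcup_jA_j$. Whenever the Gibbs error rate $1-\mu\{m_Q(x,y_x)\}$ is at most $g$,*

$$\mathtt E_{\mathcal U\wedge\boldsymbol\theta}(B_Q)\le\inf_{\gamma>0}\Big\{\mu\{\mathbb 1_A\mathbb 1_{d<\gamma}\}+\frac1\gamma\big\lfloor g-\mu\{1-v\}-\mu\{d\,\mathbb 1_A\mathbb 1_{d<\gamma}\}\big\rfloor_+\Big\}.\tag{2.6}$$

*Proof.* An average is at most a maximum, so every soft labelling satisfies

$$w(z)+\frac{\langle\Lambda,T(z)\rangle}u\le\mu\Big\{\max_c\big[w(x,c)+(\Lambda\mathbf m_x)_c\big]\Big\}.\tag{2.7}$$

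If $z$ is admissible, the array $T(z)/u-T^{\mathcal L}/l$ has sum zero, and its norm is at most $\tau$ by Lemma 2.1.3(3). Hence

$$\big|\langle\Lambda,T(z)/u-T^{\mathcal L}/l\rangle\big|\le\tfrac\tau2\operatorname{osc}\Lambda,\tag{2.8}$$

which proves (2.5).

For (2.6), apply (2.7) with $z=z^*$, $\Lambda=\mathrm{Id}/\gamma$ and $w(x,c)=\mathbb 1_{x\in A}\mathbb 1_{c\ne B_Q(x)}$. The maximum equals $v/\gamma+\mathbb 1_A\lfloor1-d/\gamma\rfloor_+$, and $\langle\Lambda,T(z^*)\rangle/u\ge(1-g)/\gamma$. □

For $K=2$, formula (2.6) recovers the bound of [2]. For any $K$ it needs only a scalar Gibbs bound, such as that of [5], so it has no term depending on $K$.

## 2.3 Optimality of the Bound

Fix $l,u,K,\boldsymbol\theta$ and a *target*, which is either one joint conditional risk or the joint error rate. A *summary* $(T,\mathcal M)$ consists of a non-negative $K\times K$ table $T$, with integer row sums $l_i$ adding up to $l$, and a multiset $\mathcal M$ of $u$ probability vectors. After the split, each posterior has the summary $(T^{\mathcal L},\{\mathbf m_x\}_{x\in\mathrm X_{\mathcal U}})$. The bound (2.4) on the target is a function $U(T,\mathcal M,\kappa,\delta)$.

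**Definition 2.3.1.** *A function $\Phi(T,\mathcal M,\kappa)\ge0$ is a Gibbs-type bound at level $\delta'$ if the following holds for every sample, labelling, hypothesis space and prior. With probability at least $1-\delta'$, for all $Q$ and all $\kappa\ge KL(Q\|P)$, the target is at most the value of $\Phi$ at $\kappa$ and the summary of $Q$.*

No regularity is required of $\Phi$. The definition covers any method that derives PAC-Bayesian bounds from the empirical Gibbs risks and then combines them, in whatever way, with the unlabelled votes.

**Definition 2.3.2.** *For a probability vector $m$, let $\tilde m(c)=(1-\frac1n)m(c)+\frac1{nK}$. For $\alpha\ge0$, an $\alpha$-partition of $\mathcal M$ is a partition such that $\tilde m(c)\le e^\alpha\tilde m'(c)$ for all $c$ and all $m,m'$ in the same group.*

Two lemmas precede the converse. The first passes from soft labellings to hard ones. The second constructs a learning problem in which a given hard labelling is the truth.

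**Lemma 2.3.3.** *For every $z\in\mathcal Z(\kappa,\delta)$ there is a hard labelling $\bar z$ whose target value is at least that of $z$, and such that*

$$D(T,T(\bar z))\le\kappa+\xi+5K^2\lambda,\qquad D(\mathbf l,\mathbf u(\bar z))\le\xi+5K^2\lambda.$$

*Proof.* Consider the polytope of soft labellings $z'$ with $T(z')=T(z)$. The class sizes are constant on it, so the target is affine there and is maximised at a vertex. The polytope is defined by non-negativity and $u+K^2$ equations. The vertex therefore has at most $u+K^2$ positive entries, and at most $K^2$ observations have a fractional label.

We round these observations as follows. For the error rate, give each of them a label different from $B_Q(x)$. For $R_{i,j}$, give the label $i$ to those in $A_j$ and another label to the others. In the second case, the mass of class $i$ does not decrease inside $A_j$ and does not increase outside it. So in both cases the target does not decrease.

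Rounding changes both $T(z)$ and $\mathbf u(z)$ by at most $2K^2$ in norm. Lemma 2.1.3(4) concludes the proof. □

**Lemma 2.3.4.** *Let $(T,\mathcal M)$ be a summary, let $\bar z$ be a hard labelling of $\mathcal M$, and suppose that $\mathcal M$ has an $\alpha$-partition into $S$ groups. There are a sample of size $n$ with labels, a finite hypothesis space and a prior with the following property. With probability greater than $\frac12e^{-D(\mathbf l,\mathbf u(\bar z))-K\lambda}$, there is a posterior $Q$ such that:*

- *its summary is $(T,\mathcal M)$;*
- *the true labels attached to the vectors of $\mathcal M$ are those given by $\bar z$;*
- $KL(Q\|P)\le D(T,T(\bar z))+4l\alpha+3K^2S\lambda$.

The proof splits $D$ into two parts by the chain rule. The posterior pays the first by selecting one component of a mixture prior, and the second by reweighting that component.

*Proof.* **Cells and slots.** Write $\mathcal M=\{m_t\}$, and call each index $t$ an *unlabelled slot*. The *cell* $g=(i,s)$ contains the slots of group $s$ that have label $i$ under $\bar z$. Let $u_g$ be their number, and let $V_g\in\mathbb R^K$ be the sum of their vectors. Define

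$$W^\circ_{(i,s),c}=T_{i,c}\,\frac{V_{(i,s),c}}{T(\bar z)_{i,c}},$$

where the fraction is read as $1/S$ if its denominator vanishes. For fixed $(i,c)$ the fractions add up to one over $s$. By the homogeneity of $\psi$,

$$D(W^\circ,V)=D(T,T(\bar z)).$$

For each $i$, the sums of the rows $(i,s)$ of $W^\circ$ add up to the integer $l_i$. Round each of them up or down to an integer $l_g$, keeping this total. Then move mass from the rows that are too heavy to those that are too light, without changing its class $i$ or its column $c$. This gives a non-negative array $W$ with

$$|W_g|=l_g,\qquad\sum_sW_{(i,s),c}=T_{i,c},\qquad\|W-W^\circ\|_1\le KS.$$

The array has $K^2S$ entries and $K\ge2$, so Lemma 2.1.3(4) yields

$$D(W,V)\le D(T,T(\bar z))+2K^2S\lambda.\tag{2.9}$$

Add to each cell $l_g$ *labelled slots*, each carrying the vector $m_t=W_g/l_g$. Discard the empty cells, and put $n_g=l_g+u_g$ and $p_g=(W_g+V_g)/n_g$.

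**A prior vector for each slot.** For a labelled slot of $g$, set $p_t=p_g$. For an unlabelled slot, set

$$p_t(c)=\frac{p_g(c)\,\tilde m_t(c)}{Z_t\,\tilde m_g(c)},$$

where $\tilde m_g$ is the mean of $\tilde m_t$ over the unlabelled slots of $g$, and $Z_t$ normalises $p_t$. The numbers $Z_t$ have mean one over these slots. Both $\tilde m_t(c)/\tilde m_g(c)$ and $Z_t$ lie in $[e^{-\alpha},e^\alpha]$. Therefore

$$e^{-2\alpha}p_g\le p_t\le e^{2\alpha}p_g.\tag{2.10}$$

Summing over the unlabelled slots of $g$, we obtain

$$\begin{aligned}\sum_tKL(m_t\|p_t)&=\sum_tKL(m_t\|\tilde m_t)+\sum_cV_{g,c}\ln\frac{\tilde m_g(c)}{p_g(c)}+\sum_t\ln Z_t\\&\le\frac{u_g}{n-1}+u_g\,KL\Big(\frac{V_g}{u_g}\Big\|p_g\Big).\end{aligned}$$

The three sums are bounded using, in order, $\tilde m_t\ge(1-\frac1n)m_t$, the inequality $KL(V_g/u_g\|\tilde m_g)\ge0$, and Jensen's inequality. We now add the labelled slots and sum over the cells. By (2.1) and $u\le n-1$,

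$$\sum_{\text{all slots}}KL(m_t\|p_t)\le1+\sum_gD(W_g,V_g).\tag{2.11}$$

**Reweighting one component.** Take a sample with $n_i=l_i+u_i(\bar z)$ distinct observations of class $i$, and let $\mathcal H=\mathcal Y^{\mathrm X_{\mathcal N}}$. A *placement* is a class-preserving bijection $\varphi$ from the observations to the slots. It defines a product distribution $P_\varphi=\bigotimes_xp_{\varphi(x)}$ on $\mathcal H$. We say that $\varphi$ *fits* a split if every cell $g$ receives exactly $l_g$ labelled observations.

Suppose that $\varphi$ fits. In each cell there are as many labelled observations on unlabelled slots as unlabelled observations on labelled slots. Exchange them, and call the resulting placement $\varphi'$. The posterior $Q=\bigotimes_xm_{\varphi'(x)}$ has the first two required properties.

At most $2l$ observations have moved, each between a labelled and an unlabelled slot of the same cell. For these, (2.10) gives $p_{\varphi(x)}\ge e^{-2\alpha}p_{\varphi'(x)}$. Hence, by (2.11),

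$$KL(Q\|P_\varphi)\le\sum_gD(W_g,V_g)+1+4l\alpha.\tag{2.12}$$

**Selecting the component.** Call a split *regular* if it has $l_i$ labelled observations in each class $i$. A uniformly random placement fits a given regular split with probability

$$\rho=\prod_g\binom{n_g}{l_g}\Big/\prod_i\binom{n_i}{l_i}.$$

The denominator is at most $\binom nl$. So (2.2) gives

$$\ln(1/\rho)\le D\big((l_g)_g,(u_g)_g\big)+KS\lambda.\tag{2.13}$$

Draw $F=\lceil1/\rho\rceil\le2/\rho$ independent placements. Each regular split is fitted by one of them with probability at least $1-1/e>1/2$. We can therefore fix $\varphi_1,\dots,\varphi_F$ that together fit more than half of the regular splits. The prior is $P=\frac1F\sum_kP_{\varphi_k}$. It does not depend on the split.

If $\varphi_k$ fits the split, then $KL(Q\|P)\le\ln F+KL(Q\|P_{\varphi_k})$. We add (2.12) and (2.13), and use Lemma 2.1.3(2) and $1+\ln2\le\lambda$:

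$$KL(Q\|P)\le D(W,V)+4l\alpha+(KS+1)\lambda.$$

Together with (2.9) and $KS+1\le K^2S$, this is the third property. Finally, by (2.2), a split is regular with probability

$$\prod_i\binom{n_i}{l_i}\Big/\binom nl\ge e^{-D(\mathbf l,\mathbf u(\bar z))-K\lambda}.\qquad\square$$

**Theorem 2.3.5.** *Let $(T,\mathcal M)$ be any summary, $\kappa\ge0$ and $\delta\in(0,1)$. Take any $\alpha$-partition of $\mathcal M$ into $S$ groups, and put*

$$\kappa'=\kappa+\xi+4l\alpha+8K^2S\lambda,\qquad\ln\frac1{\delta'}=\xi+6K^2\lambda.$$

*Then every Gibbs-type bound $\Phi$ at level $\delta'$ satisfies*

$$\Phi(T,\mathcal M,\kappa')\ \ge\ U(T,\mathcal M,\kappa,\delta).$$

*Proof.* There is nothing to prove if $\mathcal Z(\kappa,\delta)$ is empty. Otherwise let $z$ belong to it, take $\bar z$ from Lemma 2.3.3, and apply Lemma 2.3.4. In the resulting problem, with probability greater than

$$\tfrac12e^{-\xi-5K^2\lambda-K\lambda}\ge\delta',$$

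there is a posterior with summary $(T,\mathcal M)$, with divergence at most $\kappa'$, and with true target value equal to that of $\bar z$. If $\Phi(T,\mathcal M,\kappa')$ were smaller than this value, $\Phi$ would fail with probability greater than $\delta'$. So $\Phi(T,\mathcal M,\kappa')$ is at least the target value of $z$. Take the supremum over $z$. □

**Remark 2.3.6.** The correction to the confidence is $\ln(1/\delta')=\ln(1/\delta)+O(K^2\ln n)$. The correction to the divergence can be bounded in two ways.

- If the votes take $S$ distinct values, choose $\alpha=0$. Then $\kappa'=\kappa+\ln(1/\delta)+O(K^2S\ln n)$.
- For arbitrary votes, group the vectors by the integers $\lfloor\alpha^{-1}\ln(1/\tilde m(c))\rfloor$, $c\in\mathcal Y$. This gives $S\le(1+\alpha^{-1}\ln(nK))^K$. With $\alpha=l^{-1/(K+1)}\ln(nK)$ and $K$ fixed,
$$\kappa'=\kappa+\ln(1/\delta)+O\big(l^{K/(K+1)}\ln n\big).$$

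In particular, fix $K$ and $\delta$, and let $u$ be polynomial in $l$. Then both corrections are $o(l)$, uniformly over all summaries. In this sense (2.4) has the exact dependence on the ratio $KL(Q\|P)/l$ for every distribution of votes. The theorem does not give sharpness when $\kappa$ is smaller than the corrections.

## 2.4 Tightness and Comparison with the Implicit Bound

Proposition 2.2.7 of [8] gives a sufficient condition for (1.1) to be close to the true risk. For our bound, the gap can be estimated from both sides. Introduce the hinge loss of the linear scores $\Lambda\mathbf m_x$:

$$H_w(\Lambda)=\mu\Big\{\max_c\big[w(x,c)-w(x,y_x)+(\Lambda\mathbf m_x)_c-(\Lambda\mathbf m_x)_{y_x}\big]\Big\}\ge0.$$

**Proposition 2.4.1.** *On the event of Lemma 2.2.1, for every cost $w$,*

$$\inf_\Lambda H_w(\Lambda)\ \le\ U_w-w(z^*)\ \le\ \inf_\Lambda\{H_w(\Lambda)+\tau\operatorname{osc}\Lambda\}.\tag{2.14}$$

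*If $l_i/l>\tau/2$ and $w(x,c)=\mathbb 1_{c=i}\,(\mathbb 1_{x\in A_j}-R_{i,j}(z^*))$, then $U_{i,j}-R_{i,j}(z^*)$ is at most the right-hand side divided by $l_i/l-\tau/2$.*

*Proof.* The upper estimate is (2.5) combined with (2.8) at $z^*$.

Every $z$ with $T(z)=T(z^*)$ is admissible. By linear programming duality, the maximum of $w(z)$ over these labellings is

$$\min_\Lambda\Big[\mu\big\{\max_c[w(x,c)+(\Lambda\mathbf m_x)_c]\big\}-\frac{\langle\Lambda,T(z^*)\rangle}u\Big]=w(z^*)+\min_\Lambda H_w(\Lambda).$$

This is the lower estimate.

For the last cost, $w(z)=\frac{u_i(z)}u(R_{i,j}(z)-R_{i,j}(z^*))$ and $w(z^*)=0$. Applying (2.8) to the indicator of row $i$ gives $u_i(z)/u\ge l_i/l-\tau/2$ for every admissible $z$. □

Thus, as $\tau\to0$, the gap is exactly the least hinge loss of a linear rule on the vote vectors.

The bound (1.1) reads the hidden labels, so it can be smaller than any bound that does not. Given the same information, however, maximising over labellings is never worse.

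**Proposition 2.4.2.** *Let $u_i>0$. Suppose that a soft labelling $z$ reproduces the true $u_i$, $I_{i,j}$, $M_{i,j}$ and $\varepsilon_{i,j}$, and that $T(z)_{i,j}\le u_iR^\delta_{i,j}$. Then $R_{i,j}(z)$ is at most the right-hand side of (1.1). If $\theta_j>1/2$, it equals the true risk.*

*Proof.* Let $m=m_Q(x,j)$, and let $\gamma\ge\theta_j$ be positive. For every $x$,

$$\mathbb 1_{x\in A_j}\le\mathbb 1_{\theta_j\le m<\gamma}\Big(1-\frac m\gamma\Big)+\mathbb 1_{B_Q(x)=j}\,\frac m\gamma.$$

Multiplying by $z_{x,i}/u_i$ and summing over $x$ proves the first claim. If $\theta_j>1/2$, then $A_j=\{m\ge\theta_j\}$. So $R_{i,j}(z)=1-I_{i,j}(0,\theta_j)=R_{i,j}(z^*)$. □

The same proof applies to the probabilistic version in [10].

# Chapter 3. Application to Self-Learning and Examples

## 3.1 Certified Pseudo-labelling

In self-learning, the classifiers of later rounds are trained on earlier pseudo-labels, so they depend on the split in a complicated way. Lemma 2.2.1 is a statement about the true labels, and it can be used to assess any predictions.

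**Corollary 3.1.1.** *With probability at least $1-\delta$, the following holds for all $Q$, all non-empty $A\subset\mathrm X_{\mathcal U}$ and all pseudo-labels $\hat y:A\to\mathcal Y$, however they were obtained:*

$$\frac1{|A|}\sum_{x\in A}\mathbb 1_{\hat y(x)\ne y_x}\le\max_{z\in\mathcal Z(KL(Q\|P),\delta)}\frac1{|A|}\sum_{x\in A}(1-z_{x,\hat y(x)}).$$

*Proof.* The left-hand side is the value at $z^*$, which is admissible by Lemma 2.2.1. □

One event therefore covers every threshold and every round. Only $\mathcal H$ and $P$, which define the admissible set, have to be independent of the split.

## 3.2 Examples

Below, $\boldsymbol\theta=\mathbf 0$ and $w(x,c)=\mathbb 1_{c\ne B_Q(x)}$. Upper estimates of $U_{\mathtt E}$ hold on the event of Lemma 2.2.1.

**Example 3.2.1.** Let $K=2$, and let every unlabelled vote vector be $(0.9,0.1)$ or $(0.1,0.9)$. Suppose that a tenth of each unlabelled class is misclassified.

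Even with the exact Gibbs risk, $R^\delta_{i,j}-\varepsilon_{i,j}=0.09$. The expression in (1.1) is then $0.09/\gamma$ for $\gamma\le0.1$, and at least $0.9$ for larger $\gamma$. So Theorem 1.2.1 bounds the error rate by $0.9$, although it sees the labels.

In contrast, $\Lambda=\mathrm{Id}/0.8$ has zero hinge loss. Hence $U_{\mathtt E}\le0.1+1.25\,\tau$.

**Example 3.2.2.** Let $K=2$. Let class 1 have votes $(\frac12+\eta,\frac12-\eta)$, with $\eta>0$ small, and let class 2 have votes $(0,1)$. The majority vote is perfect.

The bound of [2] is at least $u_1/u$ as soon as the Gibbs bound exceeds the Gibbs error rate by $2\eta$. The matrix $\Lambda$ with rows $(3,-1)$ and $(0,0)$ has zero hinge loss, so $U_{\mathtt E}\le4\tau$ for every $\eta$. The whole table thus helps already in the binary case.

The last example concerns the term of order $K^2$ in $\xi$. Divide the sample into $J=\binom K2$ blocks of equal size, one for each pair of classes. A *tournament* $\omega$ selects a winner in each pair, and this winner is the label of the whole block. Under the prior, a hypothesis predicts on each block one of its two classes, uniformly and independently across blocks. Under $Q_\omega$, it independently predicts each winner with probability $\frac12+\eta$, where $0<\eta\le\frac1{2K}$. Then $KL(Q_\omega\|P)\le4J\eta^2\le1$, and $B_{Q_\omega}$ makes no error.

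**Proposition 3.2.3.** *In this family of problems:*

1. *If $u\ge l$, then $U_{\mathtt E}\le8\sqrt{(1+\xi)/l}$ for $Q_\omega$ and $\kappa=1$.*
2. *Let $l\le K(K-1)/4$. Take any error bound computed from the observed data, $P$ and $Q$, and valid for all $Q$ simultaneously with probability $1-\delta$. For some $\omega$, its value at $Q_\omega$ is at least $1/2$ with probability at least $1-\delta$.*

*Proof.* 1. Set $\Lambda_{a,a}=4$, set $\Lambda_{a,b}=2$ if $a$ beats $b$, and let the other entries be zero. On each block the winner scores $3+2\eta$, and every other class scores at most $2$. Hence $H_w(\Lambda)=0$, and (2.14) gives $U_{\mathtt E}\le4\tau$. Since $u\ge l$, we have $\tau\le2\sqrt{(1+\xi)/l}$.

2. Draw $\omega$ uniformly, independently of the split. Let $\omega^*$ be $\omega$ with the winner reversed on every block that contains no labelled observation. Then $\omega^*$ is also uniform and independent of the split, and it gives the same observed labels as $\omega$.

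At least $J-l\ge J/2$ blocks are reversed. So under the labels $\omega^*$, the error rate of $B_{Q_\omega}$ is at least $1/2$. Validity under $\omega^*$ forces the bound at $Q_\omega$ to be at least $1/2$ with probability at least $1-\delta$. This holds on average over $\omega$, hence for some $\omega$. □

For fixed $\delta$, a large constant multiple of $K^2$ labels makes our bound small on this family, while no bound can succeed with a small multiple.

# Conclusion

We have replaced the implicit multi-class bound of [8, 9, 10] by one that needs neither the hidden labels nor a given Gibbs bound. Theorem 2.2.2 holds for all posteriors and thresholds. Theorem 2.3.5 shows that, for every configuration of votes, it is the best bound obtainable from the labelled Gibbs table, the unlabelled votes and the divergence, up to the additive corrections of Remark 2.3.6. Proposition 2.4.1 identifies its distance from the true risk.

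Two limits remain. The hypothesis space and the prior must not depend on the split, so voters fitted to the labelled set itself require a separate argument. The optimality statement also does not cover bounds that use the individual labelled votes, and the exact optimum for that larger class is left open.
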